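# The Worst-case Cost of Learning to Forage Among Hidden Patch Types Has Exponent 2/3

Claude

*Autonomous unpublished manuscript*

McNamara & Houston (1985) showed that a running average is enough to learn the optimal use of patches that give a smooth flow of food. We keep their environment, but let food arrive as a Poisson stream of items, so that the type of a patch must be inferred from the captures made in it. We assume that capture rates are bounded, do not increase, and fall strictly below the optimal long term rate within a bounded time, and that travel times have finite variance. We give a rule which knows nothing about the environment and loses at most $n^{2/3+o(1)}$ items in expectation over $n$ patches. This holds for any number of patch types, even a continuum. The exponent cannot be improved: in the worst case two types force it on every rule, even when the optimal rate is known. In the worst case it also takes $\varepsilon^{-1+o(1)}$ bits to specify behaviour within $\varepsilon$ of the optimal rate, against about $\log_2(1/\varepsilon)$ for a smooth flow. Finally, our rule is asymptotically optimal for arbitrary independent and identically distributed capture processes with a finite optimal rate.

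## Introduction

A forager can be ignorant of the patch it is in, and it can be ignorant of the environment as a whole. The first problem was posed by Oaten (1977), whose forager uses its captures, together with a known distribution of patches, to decide when to leave (see also Green, 1980; Iwasa et al., 1981; McNamara, 1982). The second was treated by McNamara & Houston (1985). Their forager sees its current rate of gain exactly, so that by the marginal value theorem (Charnov, 1976) it has only one number to learn, the maximum long term rate $\gamma^*$. They asked whether the optimal strategy can always be learnt, and closed by suggesting that learning may be very hard in environments more variable than theirs.

An animal that hunts discrete prey in a new habitat faces both problems. Earlier results remove or restrict one of them. McNamara (1985) allows stochastic patches, but in general requires the law of events within a patch to be known. Neely (2021) obtains a loss of order $\sqrt n$ over $n$ tasks, or $\log n$ under a curvature condition, when the options offered by a task are seen on arrival. Boursier et al. (2021) allow noisy rewards and obtain nonparametric rates, but their agent makes a single choice about a task of known duration. Kilpatrick & El Hady (2026) study both levels of inference for a small, fixed number of patch types of given parametric form. In optimal stopping, Goel et al. (2017) select from a given family of rules using full-length trial runs, and Wang (2026) treats independent offers that are seen only until one is accepted. We know of no earlier determination of the cost of learning when the types are hidden and their number and form are unknown.

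We consider three questions. (a) Can the optimal strategy still be learnt? (b) How much food must be lost in learning it, and does the loss grow faster when there are more patch types? (c) Can a simple rule suffice?

Several of our tools are standard. The rule uses exponential weights with importance sampling (Auer et al., 2002; Cesa-Bianchi & Lugosi, 2006), side observations (Mannor & Shamir, 2011), separate weighting of each reward (Precup et al., 2000), and self-play in a zero-sum game (Freund & Schapire, 1999). Our approximation argument follows Smolyak (1963); see Blei et al. (2007) for related estimates. The lower bound uses the method of Assouad (1983), monotone perturbations as in Birgé (1987), and a device of Antos & Lugosi (1998) for passing to a fixed environment. The main new steps are Lemma 3, which shows that arbitrary mixtures of types need few leaving rules, and the construction in Theorem 3, which shows that two types need almost as many.

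## The Model Environment

Let $N(t)$ be the number of items that would be caught in the first $t$ time units on a patch. It is finite and right-continuous, starts at zero, and has unit jumps. Successive patches are independent and identically distributed and are not revisited. Travel times are independent and identically distributed, are independent of the patches, and have mean $0<\bar\tau<\infty$. The animal sees $N$ only while it stays.

A *leaving rule* $\sigma$ is a stopping time for $N$ with finite mean, possibly randomized. Put

$$R(\sigma)=E\,N(\sigma),\qquad T(\sigma)=E\,\sigma+\bar\tau,\qquad f(\sigma)=R(\sigma)/T(\sigma).$$

We assume throughout that $\gamma^*=\sup_\sigma f(\sigma)$ is finite. This is the rate of a forager that knows the environment and makes the best use of its captures. The *deficit* of $\sigma$ is

$$d(\sigma)=\gamma^*T(\sigma)-R(\sigma)\ge 0. \tag{1}$$

A *learning rule* chooses a leaving rule for each patch as a measurable function of past experience. Its *loss* $L_n$ is the expected sum of the first $n$ deficits. Thus $L_n$ is the expected amount by which the food from $n$ patches falls short of $\gamma^*$ times the time taken.

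In an *environment of hidden types*, each patch has a non-increasing rate function $r$, drawn from an arbitrary distribution and not revealed to the animal. Given $r$, captures form a Poisson process with rate $r(t)$. For a positive integer $h$, let $\mathcal C_h$ be the class of such environments in which, for all types,

$$r(0)\le h,\qquad r(h)\le\gamma^*-1/h, \tag{2}$$

and the travel time has mean in $[1/h,h]$ and variance at most $h$.

Suppose, as McNamara & Houston do, that there are finitely many types whose rates decrease to zero from finite positive values. If the travel time has finite variance, the environment belongs to some $\mathcal C_h$.

In $\mathcal C_h$ we have $\gamma^*\le h$ and

$$\inf_{\sigma\le h}d(\sigma)=0. \tag{3}$$

To see this, write $\wedge$ for a minimum. Condition (2) gives $d(\sigma)\ge d(\sigma\wedge h)+E(\sigma-h)^+/h$. If $f(\sigma)\ge\gamma^*-\zeta$, then also $d(\sigma)\le\zeta\{2h+E(\sigma-h)^+\}$. For $\zeta\le1/h$ it follows that $d(\sigma\wedge h)\le2h\zeta$.

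## The Learning Rule

The animal has a *repertoire* of non-randomized leaving rules $\sigma_1,\sigma_2,\ldots$, with positive weights $w_k$ that sum to one. Each rule has a score $G_k$, initially zero. Patches are taken in pairs, which we call trials. Fix $0<\beta\le\frac12$. For trial $m$ let

$$b_m=\lceil\log(m+1)\rceil,\qquad \varphi_m=\tfrac12m^{-\beta},\qquad \eta_m=\varphi_m/(3b_m^2).$$

Let $\kappa_m$ be the rule that leaves at time $b_m$ or at the $b_m$th capture, whichever is sooner, and put $\sigma_{k,m}=\sigma_k\wedge\kappa_m$. Let $\theta_m$ be the smaller of $b_m$ and the mean travel time so far, with $\theta_1=1$. Let $p_k$ be probabilities proportional to $w_k\exp(\eta_mG_k)$.

(a) On the first patch the animal draws $k$ from $p$ and follows $\sigma_{k,m}$. Let $R'$ be the food obtained, and $T'$ the time on the patch plus $\theta_m$.

(b) On the second patch it follows $\kappa_m$ with probability $\varphi_m$. Otherwise it draws $k$ afresh and follows $\sigma_{k,m}$. Let $s$ be the time at which it leaves. Given the capture process, the probability that $s\ge t$ is

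$$S(t)=\varphi_m+(1-\varphi_m)\sum_kp_k\mathbf 1\{\sigma_{k,m}\ge t\},\qquad t\le\kappa_m.$$

(c) Every score $G_k$ is increased by

$$X_k=\int_{(0,\;s\wedge\sigma_{k,m}]}\frac{T'\,dN(t)-R'\,dt}{S(t)}, \tag{4}$$

where $N$ refers to the second patch.

Whether $\sigma_{k,m}\ge t$ is determined by the captures before $t$, so equation (4) uses only what the animal has seen. Each rule is credited with its food and charged for its time at the rate $R'/T'$ experienced on the preceding patch.

Let $\bar R_m$, $\bar T_m$ and $D_m$ be the averages under $p$ of $R(\sigma_{k,m})$, $T(\sigma_{k,m})$ and $d(\sigma_{k,m})$. Given the earlier trials, the expected deficit of trial $m$ is at most

$$2D_m+\varphi_m\gamma^*(b_m+\bar\tau). \tag{5}$$

The following two lemmas are proved in Appendix 1.

**Lemma 1.** *In any environment, for each $k$ and all $M$,*

$$\begin{aligned}\sum_{m\le M}T(\sigma_{k,m})D_m\le{}&\frac{\log(1/w_k)}{\eta_M}+Z_M\\&+\sum_{m\le M}\Big\{6b_m^2\varphi_m+\bar T_m\,d(\sigma_{k,m})+|\theta_m-\bar\tau|\,|R(\sigma_{k,m})-\bar R_m|\Big\},\end{aligned}\tag{6}$$

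*where $Z$ is a martingale of mean zero whose $m$th increment is at most $6/\eta_m$ in absolute value.*

**Lemma 2.** *In $\mathcal C_h$, for every $k$ with $\sigma_k\le h$ and every $n\ge2$,*

$$L_n\le C_h(\log n)^2\big\{n^{\beta}\log(1/w_k)+n^{1-\beta}+n\,d(\sigma_k)\big\}, \tag{7}$$

*where $C_h$ depends only on $h$.*

## Learning in the Simplest Case

Suppose that an environment in $\mathcal C_h$ has a single patch type. Captures then say nothing about the patch, and it is optimal to leave at the fixed time at which $r$ falls to $\gamma^*$.

Take $\beta=\frac12$, and let the repertoire consist of the fixed times $i2^{-\ell}$, for integers $i,\ell\ge0$, with weights proportional to $2^{-\ell}(i+1)^{-2}$. Rounding the optimal time down gives a rule with deficit at most $h/n$ and $\log(1/w_k)=O(\log n)$. By inequality (7), $L_n=O(\sqrt n\log^3n)$.

Discreteness of the food therefore does not by itself raise the exponent above $\frac12$.

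## Learning in the General Case

A *grid rule* of order $\ell$ leaves at a multiple of $2^{-\ell}$ not exceeding $\ell$, and bases its decisions only on the numbers $N(i2^{-\ell})\wedge\ell$ seen so far. There are finitely many of each order. Let $\gamma_n$ be the total food from the first $n$ patches divided by the total time, travel included.

**Theorem 1.** *Suppose that $\beta<\frac12$ and that the repertoire contains all grid rules. For any independent and identically distributed capture processes with $\gamma^*<\infty$, we have $\gamma_n\to\gamma^*$ with probability one.*

Captures need not be Poisson here. In particular, the theorem covers patches that are depleted by the captures themselves. The proof has two parts.

*Part 1. Proof that deficits are negligible*

Fix $\zeta>0$. By Appendix 2 some grid rule $\sigma_k$ has $f(\sigma_k)\ge\gamma^*-\zeta$, so that $d(\sigma_k)\le\zeta T(\sigma_k)$. By monotone convergence, $R(\sigma_{k,m})\to R(\sigma_k)$ and $T(\sigma_{k,m})\to T(\sigma_k)$.

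Put $H_M=\sum_{m\le M}\bar T_m\ge M\bar\tau$. Since $\sum(m\eta_m)^{-2}<\infty$, the strong law for martingales gives $Z_M=o(M)$. The terms $\log(1/w_k)/\eta_M$ and $\sum b_m^2\varphi_m$ are also $o(M)$. Moreover $\theta_m\to\bar\tau$, and both $\bar R_m$ and $D_m$ lie in $[0,\gamma^*\bar T_m]$. Inequality (6) therefore gives, with probability one,

$$T(\sigma_k)\sum_{m\le M}D_m\le\{d(\sigma_k)+o(1)\}H_M.$$

Letting $\zeta$ tend to zero along a sequence, we obtain $\sum_{m\le M}D_m=o(H_M)$.

*Part 2. Proof that $\gamma_n$ tends to $\gamma^*$*

In trial $m$, the food and residence time on each patch are at most $b_m$. Their sums over $M$ trials therefore differ from the sums of their conditional means by $o(M)$. The ordinary strong law gives the same for travel times.

By Part 1 and the bound (5), $\gamma^*$ times the total time differs from the total food by $o(H_M)$. The total time is at least $H_M-o(M)$. Hence $\gamma_{2M}\to\gamma^*$. One further patch changes each total by $o(M)$, which completes the proof.

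## Rates of Convergence

By inequality (7), the speed of learning depends on how many leaving rules must be held in readiness. Let $M_h(\varepsilon)$ be the size of the smallest set of non-randomized rules $\sigma\le h$ that contains, for every environment in $\mathcal C_h$, a rule with deficit at most $\varepsilon$.

**Lemma 3.** *For each $h$ and $\zeta>0$ there is a constant $C$ such that $\log M_h(\varepsilon)\le C\varepsilon^{-1-\zeta}$ for $0<\varepsilon\le\frac12$.*

This is proved in Appendix 3. The bound does not involve the number of patch types.

We now fix the learning rule. Take $\beta=\frac13$, and give total weight $\frac12$ to the grid rules. For each pair of positive integers $h,\ell$, choose a set attaining $M_h(2^{-\ell})$ and divide weight $2^{-1-h-\ell}$ equally among its members. This rule does not depend on the environment or on $h$, and Theorem 1 applies to it.

**Theorem 2.** *For each $h$ and $\zeta>0$ there is a constant $C$ such that this rule has*

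$$L_n\le Cn^{2/3+\zeta}\qquad(n\ge2) \tag{8}$$

*in every environment in $\mathcal C_h$.*

To prove this, choose $\ell$ with $n^{1/3}<2^\ell\le2n^{1/3}$. By Lemma 3 the repertoire contains a rule $\sigma_k\le h$ with $d(\sigma_k)\le n^{-1/3}$ and $\log(1/w_k)=O(n^{(1+\zeta)/3})$. Substitution in inequality (7) gives the result.

## Optimal Learning

McNamara & Houston argue that a learning rule should be judged against a prior distribution on environments. We now give a prior under which no rule, including the Bayesian optimum, improves on the exponent in Theorem 2.

**Theorem 3.** *There are a constant $c>0$ and a prior on two-type environments in $\mathcal C_{600}$, all with $\gamma^*=1$, such that every learning rule has the following properties.*

*(a) The prior mean of $L_n$ is at least $c\,n^{2/3}/(\log n)^2$ for all $n\ge6$.*

*(b) In at least one of these environments, $L_n\ge c\,n^{2/3}/(\log n)^2$ for infinitely many $n$.*

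*Both statements hold even if the animal is shown the type and the complete capture process of each patch after leaving it.*

The animal will face a finely balanced choice between leaving and paying for a test of the patch. The exact time of an earlier capture tips the balance, in a direction that must be learnt separately for each time.

*Part 1. Construction of the environments*

Each patch has an early stage of length $t_0$, followed by a late stage. In the late stage, type 1 has rate $1.01$ for a time $100.1$, and type 2 has rate $0.9$ for a time $0.1$. After these times their rates are zero.

Let $E_i$ denote expectation on type $i$. For a rule $\sigma$ for the late stage alone, put

$$x_i=E_i\{N(\sigma)-\sigma\},\qquad U(z)=\sup_\sigma\,(zx_1+x_2)\ge0.$$

Up to a normalizing factor, $U(z)$ is the value of the late stage when the odds on type 1 are $z$ and time has unit cost. Appendix 4 shows that $U$ has a corner.

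**Lemma 4.** *There is $z_0>0$ such that $U(z_0)=0$ and $U(z)\ge c_0(z-z_0)$ for $z\ge z_0$, where $c_0=0.0009$.*

We choose the proportions of the two types so that $\alpha_1/\alpha_2=z_0$.

The early stage consists of successive blocks $j=1,2,\ldots$. Block $j$ consists of $2^j$ pairs of consecutive intervals, which we call cells. Put

$$\delta_j=2^{-j-1}j^{-2},\qquad A=\sum_j2^{j+1}\delta_j=\pi^2/6.$$

The rate $r_2$ is constant on each cell. It starts at $e^6$ and is multiplied by $e^{-3\delta_j}$ at the end of each cell of block $j$. The length of such a cell is chosen so that the integral of $r_2$ over it is $\delta_j$. Thus $r_2\ge e^{6-3A}>2.8$ throughout the early stage, and $t_0<0.6$.

Give each pair $i$ a sign $v_i=\pm1$. If the pair lies in block $j$, let $r_1=(1+v_i\delta_j)r_2$ on its first cell and $r_1=(1-v_i\delta_j)r_2$ on its second. Under the prior, the signs are independent and equally likely.

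For $\delta'\le\delta\le\frac14$ we have $e^{-3\delta}(1+\delta')\le1-\delta$, so $r_1$ does not increase during the early stage. Both rates lie between 2 and 505 in that stage, so both are non-increasing on the whole patch. Each type yields $A$ early captures on average.

Let $\xi$ be the record of early captures. Its likelihood ratio for type 1 against type 2, $\Lambda_v(\xi)$, is the product of the factors $1\pm\delta_j$ at the capture times. The distribution of $\Lambda_v$ on type 2 does not depend on $v$, because each pair has one cell of each sign. We can therefore give all the environments the same constant travel time

$$\tau=A-t_0+\alpha_2E_2\,U(z_0\Lambda_v). \tag{9}$$

Since $U(z)\le1.001z$, we have $1<\tau<3$.

*Part 2. Proof that every leaving rule must guess the signs*

Replacing $\sigma$ by $\max(\sigma,t_0)\wedge(t_0+100.1)$ cannot decrease $E\{N(\sigma)-\sigma\}$. After this replacement, each record $\xi$ determines a rule for the late stage. Its values $x_1(\xi)$ and $x_2(\xi)$ do not depend on $v$, and

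$$T(\sigma)-R(\sigma)=\alpha_2E_2\big\{U(z_0\Lambda_v)-z_0\Lambda_vx_1(\xi)-x_2(\xi)\big\}. \tag{10}$$

The integrand is non-negative. Since $\Lambda_v$ takes countably many values, a forager that knows $v$ can make it uniformly small. Hence $\gamma^*=1$, the environment is in $\mathcal C_{600}$, and the right side of equation (10) is a lower bound for the deficit of the original rule.

For a pair $i$ in block $j$, let $F_i$ be the event that there is exactly one early capture and that it falls in this pair. These events are disjoint. On type 2, $F_i$ has probability $2\delta_je^{-A}$.

The contribution of $F_i$ to equation (10) depends on $v$ only through $v_i$. The two values of $v_i$ give integrands whose sum is

$$U(z_0(1+\delta_j))+U(z_0(1-\delta_j))-2\{z_0x_1(\xi)+x_2(\xi)\}\ge c_0z_0\delta_j,$$

by Lemma 4. Let $\hat v_i(\sigma)$ be the sign that gives the smaller contribution, with ties resolved as $+1$. The other sign contributes at least $c_1\delta_j^2$, where $c_1=\alpha_2e^{-A}c_0z_0$. Thus, for every $v$ and $j$,

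$$d(\sigma)\ge c_1\delta_j^2\;\#\{i\text{ in block }j:\ \hat v_i(\sigma)\ne v_i\}. \tag{11}$$

*Part 3. Proof that the guesses are often wrong*

Consider two environments that differ in one sign in block $j$. The Kullback–Leibler divergence between their laws for the type and complete capture process of one patch is

$$2\alpha_1\delta_j^2\log\frac{1+\delta_j}{1-\delta_j}\le6\delta_j^3.$$

Given $n\ge6$, let $j$ be the least index with $12n\delta_j^3\le1$. Then $j\ge2$, $j=O(\log n)$ and $\delta_j\ge\delta_{j-1}/8>(12n)^{-1/3}/8$.

The divergence for $n$ patches is at most $\frac12$, so by Pinsker's inequality the total variation distance is at most $\frac12$. Under the prior, any guess of this sign based on at most $n$ patches is therefore wrong with probability at least $\frac14$.

Let $e_n(v)\in[0,1]$ be the expected fraction of wrong guesses in block $j$, averaged over the leaving rules used on the first $n$ patches. Its prior mean is at least $\frac14$. By inequality (11),

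$$L_n\ge c_1n2^j\delta_j^2\,e_n(v)=\frac{c_1n\delta_j}{2j^2}\,e_n(v)\ge\frac{c_2n^{2/3}}{(\log n)^2}\,e_n(v)$$

for a constant $c_2>0$. This proves (a) with $c=c_2/5$.

By Fatou's lemma applied to $1-e_n$, the prior mean of $\limsup e_n$ is at least $\frac14$. Some $v$ therefore has $e_n(v)\ge\frac15$ infinitely often, which proves (b).

## The Limits of Simple Rules

With a smooth flow, any leaving threshold $\gamma$ with $0<\gamma<\gamma^*$ earns a rate above $\gamma$. When $\gamma^*$ is bounded, about $\log_2(1/\varepsilon)$ bits therefore specify behaviour within $\varepsilon$ of the optimal rate. Hidden types require exponentially more.

**Theorem 4.** *Fix $h\ge600$. Let $K(\varepsilon)$ be the size of the smallest set of leaving rules, randomized or not, that contains a rule with rate at least $\gamma^*-\varepsilon$ for every environment in $\mathcal C_h$. Then*

$$\log K(\varepsilon)=\varepsilon^{-1+o(1)}\qquad\text{as }\varepsilon\to0. \tag{12}$$

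*The lower bound already holds for the two-type environments of Theorem 3.*

Since $T(\sigma)\ge1/h$, we have $K(\varepsilon)\le M_h(\varepsilon/h)$, and Lemma 3 gives the upper bound.

In the environments of Theorem 3, every rule has $R(\sigma)<103$. If $f(\sigma)\ge1-\varepsilon\ge\frac12$, then $T(\sigma)<206$ and $d(\sigma)\le206\varepsilon$. For small $\varepsilon$, let $j$ be the largest index with $c_12^j\delta_j^2/4\ge206\varepsilon$. Then $2^j\ge c_3\varepsilon^{-1}(\log(1/\varepsilon))^{-4}$ for a constant $c_3>0$.

By inequality (11), such a rule guesses at most a quarter of the signs in block $j$ wrongly. By Hoeffding's inequality, a given rule does so with prior probability at most $\exp(-2^j/8)$. Hence $K(\varepsilon)\ge\exp(2^j/8)$, which completes the proof.

Suppose that an animal's leaving rule is determined by $B$ bits carried from earlier patches. The ratio of its expected food to its expected time cannot exceed the best rate among its $2^B$ leaving rules. To come within $\varepsilon$ of $\gamma^*$ in all these environments, it needs $B\ge\varepsilon^{-1+o(1)}$, however it updates its memory.

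Nor is it enough to adjust a fixed number of bounded parameters, if the rate is a Lipschitz function of them uniformly over these environments. Rounding the parameters would make $\log K(\varepsilon)$ of order $\log(1/\varepsilon)$ for these environments, contrary to the theorem.

## Discussion

The optimal strategy can be learnt whenever patches are independent and identically distributed and $\gamma^*$ is finite. With hidden types, however, the main obstacle is no longer the circularity between knowing $\gamma^*$ and achieving it. In Theorem 3 the animal may be told $\gamma^*$, the travel time and the proportions of the types. What it must still learn is what a capture at a given time says about the patch.

Our results both support and qualify the suggestion of McNamara & Houston that variability makes learning hard. Within the classes $\mathcal C_h$ with $h\ge600$, the worst-case exponent of the loss is at most $\frac12$ for one type and is exactly $\frac23$ for two. It remains $\frac23$ when any number of further types is added. The loss per patch, $n^{-1/3+o(1)}$, has the exponent familiar from estimating a single monotone density (Birgé, 1987), although the environment may contain a continuum of unknown monotone functions.

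The results have several limits. The lower bounds are worst-case statements with small constants. They use step-function rates and a finely balanced decision, and they do not show that simple rules do badly in any particular habitat. The upper and lower bounds agree in the exponent only. Our rule establishes what can be learnt from an animal's own experience, but its repertoire is too large for it to be proposed as a mechanism. Finally, we have not considered environments that change.

## APPENDIX 1

## Properties of the Scores

We first prove Lemma 1. Condition on the earlier trials, and drop the suffix $m$ from $b$, $\varphi$, $\eta$ and $\kappa$. On the second patch, the measure $d\mu=T'dN+R'dt$ on $(0,\kappa]$ has mass at most $3b^2$. Since $S\ge\varphi$, we have $|\eta X_k|\le1$. By the Cauchy–Schwarz inequality,

$$X_k^2\le3b^2\int\frac{\mathbf 1\{t\le s\}\,\mathbf 1\{t\le\sigma_{k,m}\}}{S(t)^2}\,d\mu(t).$$

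Hold the first visit and the second capture process fixed. Averaging over $s$ replaces the first indicator by $S(t)$. Averaging over $k$ with weights $p_k$ replaces the second by at most $2S(t)$. Hence

$$\eta\,E\sum_kp_kX_k^2\le18b^4\eta=6b^2\varphi. \tag{A1.1}$$

Averaging $X_k$ itself over $s$ gives $T'N(\sigma_{k,m})-R'\sigma_{k,m}$. Put $\bar X=\sum p_kX_k$. Since the two visits are independent,

$$\begin{aligned}E(X_k-\bar X)&=(\bar T_m+\theta_m-\bar\tau)\{R(\sigma_{k,m})-\bar R_m\}-\bar R_m\{T(\sigma_{k,m})-\bar T_m\}\\&=T(\sigma_{k,m})D_m-\bar T_m\,d(\sigma_{k,m})+(\theta_m-\bar\tau)\{R(\sigma_{k,m})-\bar R_m\}.\end{aligned}\tag{A1.2}$$

Now let $\Phi=\eta^{-1}\log\sum_kw_ke^{\eta G_k}$, which is initially zero. Since $e^x\le1+x+x^2$ for $|x|\le1$, updating the scores increases $\Phi$ by at most $\bar X+\eta\sum p_iX_i^2$. By Jensen's inequality, decreasing $\eta$ between trials cannot increase $\Phi$. Also $\Phi\ge G_k-\eta^{-1}\log(1/w_k)$.

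Let $Y_m$ be the value of $X_k-\bar X-\eta_m\sum p_iX_i^2$ in trial $m$. We have shown that

$$\sum_{m\le M}Y_m\le\log(1/w_k)/\eta_M,\qquad |Y_m|\le3/\eta_m. \tag{A1.3}$$

Put $Z_M=\sum_{m\le M}\{E(Y_m\mid\text{earlier trials})-Y_m\}$. Inequality (6) follows from (A1.1), (A1.2) and (A1.3).

For Lemma 2, let $C$ denote constants that depend only on $h$. The count $N(h)$ is stochastically dominated by a Poisson variable of mean $h^2$. If $\sigma_k\le h\le b_m$, then

$$d(\sigma_{k,m})\le d(\sigma_k)+E(N(h)-b_m)^+\le d(\sigma_k)+Ee^{N(h)-b_m}\le d(\sigma_k)+C/m.$$

When $b_m\ge h$, truncation at $b_m$ cannot move the mean travel time away from $\bar\tau$, so $E|\theta_m-\bar\tau|\le Cm^{-1/2}$. After increasing $C$, both bounds also hold for the finitely many $m$ with $b_m<h$.

Finally, $T(\sigma_{k,m})\ge1/h$, $\bar T_m\le b_m+h$ and $|R(\sigma_{k,m})-\bar R_m|\le b_m$. Taking expectations in inequality (6) with $M=\lceil n/2\rceil$, and using the bound (5), gives inequality (7).

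## APPENDIX 2

## Approximation by Grid Rules

We show that the supremum of $f$ over grid rules is $\gamma^*$.

Randomization cannot raise the supremum of $f$, and by monotone convergence bounded rules suffice. For every $t$, $EN(t)\le\gamma^*(t+\bar\tau)<\infty$. Rounding a bounded rule up to a sufficiently fine dyadic grid therefore changes $R$ and $T$ arbitrarily little, by right-continuity and dominated convergence.

So let $\sigma$ take finitely many dyadic values $t_1<\cdots<t_q$. The history up to $t_i$ is generated by the counts at dyadic times up to $t_i$. The event $\{\sigma=t_i\}$ can thus be approximated in probability by an event that depends on finitely many such counts, each truncated at a finite level.

Leave at the first $t_i$ whose approximating event occurs, or at $t_q$ if none does. This is a grid rule, and it agrees with $\sigma$ outside an event of arbitrarily small probability. Since $N(t_q)$ is integrable, its rate is arbitrarily close to $f(\sigma)$.

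## APPENDIX 3

## The Size of the Repertoire

We prove Lemma 3. For $\sigma\le h$, let $J(\sigma)=E\{N(\sigma)-\gamma^*\sigma\}$. By equation (3), $d(\sigma)=\sup J-J(\sigma)$.

If the functions $J$ of two environments differ everywhere by at most $\varepsilon/3$, then a rule with deficit at most $\varepsilon/3$ in one has deficit at most $\varepsilon$ in the other. It is therefore enough to divide $\mathcal C_h$ into few groups with this property and to choose one rule for each group.

Put $\lambda=h^2$ and $\rho(x)=r(hx)/h$. Then $\rho$ is a non-increasing function from $[0,1]$ to $[0,1]$. For $j\ge0$ define

$$q_j(x_1,\ldots,x_j)=E\Big\{e^{-\lambda\int_0^1\rho}\prod_{i=1}^j\rho(x_i)\Big\}\in[0,1],$$

where the expectation is over types. Any function $F$ of the set of rescaled capture times in $[0,1]$ has mean $\sum_j(\lambda^j/j!)\int Fq_j$. If there are $j$ captures by time $h$, then $|N(\sigma)-\gamma^*\sigma|\le j+\lambda$. Hence, for two environments,

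$$\sup_\sigma|J-\tilde J|\le h|\gamma^*-\tilde\gamma^*|+\|q-\tilde q\|,\qquad \|q\|=\sum_j(j+\lambda)\frac{\lambda^j}{j!}\|q_j\|_1. \tag{A3.1}$$

Let $\rho_a$ be obtained by averaging $\rho$ over dyadic intervals of length $2^{-a}$. Put $\Delta_0=\rho_0$ and $\Delta_a=\rho_a-\rho_{a-1}$. On a dyadic interval of length $2^{1-a}$, $|\Delta_a|$ is at most half the fall of $\rho$ across that interval. These falls sum to at most one, so

$$\|\Delta_a\|_1\le2^{-a}.$$

Expand $\prod_i\rho(x_i)$ in $L^1$ as the sum of the products $\prod_i\Delta_{a_i}(x_i)$, and write $|a|=a_1+\cdots+a_j$. The term indexed by $a$ has norm at most $2^{-|a|}$. It lies in a space of step functions of dimension $2^{|a|}$ that does not depend on $\rho$. Both properties survive multiplication by $e^{-\lambda\int\rho}$ and averaging over types. This is why the number of types does not matter.

Fix $0<\nu<\frac12$, and put $B=\sum_{a\ge0}2^{-\nu a}>1$. For a positive integer $\ell$, let $j_0=\lfloor\nu\ell/\log_2B\rfloor$. Approximate $q$ by keeping only the terms with $j\le j_0$ and $|a|\le\ell$. All these approximations lie in one linear space, of dimension at most

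$$\sum_{j\le j_0}\sum_{|a|\le\ell}2^{|a|}\le\sum_{j\le j_0}2^{(1+\nu)\ell}B^j\le(j_0+1)\,2^{(1+2\nu)\ell}. \tag{A3.2}$$

For $j\le j_0$, the error in $q_j$ is at most $\sum_{|a|>\ell}2^{-|a|}\le2^{-(1-\nu)\ell}B^j$. For $j>j_0$, it is at most $1\le2^{-\ell}B^{j/\nu}$. In the norm of (A3.1), the total error is therefore at most

$$2^{-(1-\nu)\ell}\sum_j(j+\lambda)\frac{(\lambda B^{1/\nu})^j}{j!}=C\,2^{-(1-\nu)\ell}. \tag{A3.3}$$

Here and below, constants depend only on $h$ and $\nu$.

Choose the least $\ell$ for which (A3.3) is at most $\varepsilon/24$. The approximations lie in a ball of bounded radius in a space whose dimension $D$ is bounded by (A3.2). By the usual comparison of volumes, this ball is covered by $(C'/\varepsilon)^D$ balls of radius $\varepsilon/24$.

Group environments by the ball that contains their approximation, and by an interval of length $\varepsilon/(6h)$ that contains $\gamma^*\in[0,h]$. Within a group, the bound (A3.1) is at most $\varepsilon/6+4\varepsilon/24=\varepsilon/3$. Thus

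$$\log M_h(\varepsilon)\le C''\,\varepsilon^{-(1+2\nu)/(1-\nu)}\{\log(1/\varepsilon)\}^2.$$

Taking $\nu$ small proves the lemma.

## APPENDIX 4

## Properties of $U(z)$

We prove Lemma 4. Time is measured from the start of the late stage. It suffices to consider non-randomized rules with $\sigma\le100.1$. For these, $x_i=E_i\int_0^\sigma(r_i-1)\,dt$, so $0\le x_1\le1.001$ and $x_2\le0$. Hence $U$ is continuous and non-decreasing.

At any time, by the *further gain* at odds $z$ we mean $z$ times the further net gain on type 1, plus that on type 2. Its supremum over rules is likewise non-decreasing in $z$.

(a) *The gain after time $0.1$.* Suppose that the odds at time $0.1$ are $z$, and that the rule then waits a further time $s$ if nothing more is caught. Put $r=1.01$ and $y=1-e^{-rs}$. We have $se^{-rs}\le y/r$ and $rs\ge y+y^2/2$. The further gain is therefore at most

$$0.01z(se^{-rs}+100y)-s\le\frac{(1.02z-1)y-y^2/2}{r}\le\tfrac12(1.02z-1)^2. \tag{A4.1}$$

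(b) *The gain after a capture before time $0.1$.* Suppose that the initial odds are at most $1.2$ and that the first capture comes at $t<0.1$. The odds are then at most $1.2\times1.01/0.9<1.35$.

On type 2, the likelihood ratio for the interval $(t,0.1)$ has mean one and variance at most $\exp(0.1\times0.11^2/0.9)-1<0.0014$. We bound the gain before time $0.1$ directly and the gain afterwards by (A4.1), in both cases starting from odds $1.35$. The further gain is at most

$$1.35\times0.01\times0.1+\tfrac12\{0.377^2+1.377^2\times0.0014\}<0.075. \tag{A4.2}$$

(c) *A short test of the patch does not pay.* Let $z\le1.2$, and suppose that a rule leaves at a time $s<0.1$ if it has caught nothing. Separating the periods before and after the first capture, and using (A4.2), we obtain

$$zx_1+x_2\le\int_0^se^{-0.9t}\{0.012-0.1+0.9\times0.075\}\,dt\le0.$$

Any rule with $zx_1+x_2>0$ must therefore stay until time $0.1$ if it catches nothing. Such a rule has

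$$x_1\ge0.001e^{-0.101}>0.0009,\qquad x_2\le-0.01e^{-0.09}<-0.009. \tag{A4.3}$$

Since $x_1\le1.001$, it follows that $U(z)=0$ for $z\le0.008$.

(d) *A longer test pays at $z=1.2$.* Consider the rule that stays until time $0.3$, and stays on until $100.1$ if there was a capture in $(0.1,0.3]$. It has $x_1\ge1-e^{-0.202}>0.18$ and $x_2=-0.21$. Hence $U(1.2)>0$.

Let $z_0$ be the largest zero of $U$. By (c) and (d), $0.008\le z_0<1.2$. For any $z'\in(z_0,1.2)$ some rule has $z'x_1+x_2>0$, and by (A4.3) this rule has $x_1>c_0$. Thus $U(z)\ge c_0(z-z')$ for $z\ge z'$. Letting $z'$ decrease to $z_0$ proves the lemma.
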